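# Realizing Taylor Approximations of Dataset Shift via Causal Interventions

Claude

*Autonomous unpublished manuscript*

**Abstract.** The loss of a model under a parametric shift in causal mechanisms can be approximated by a Taylor expansion in the shift parameters. We ask when this approximation is itself the expected loss under some distribution. For log-odds shifts of norm at most 2, we show that the second-order approximation of Thams, Oberst and Sontag is the exact loss under an explicit intervention on the same mechanisms, for every causal graph and any number of mechanisms. The constant is sharp, and it is also a computational threshold: least-squares regression against the approximate worst-case loss is a semidefinite program up to radius 2, and is NP-hard at every larger radius. We then treat all orders. Odd orders fail at every radius. For even orders, the best radius converges to $2.174\ldots$, a constant determined by the Szegő curve, although the expansion converges up to radius $\pi$. For Gaussian mean shifts, the best radius at even order $k$ is asymptotic to $0.1599\ldots\sqrt{k}$.

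## 1 Introduction

A model that will be deployed in a new hospital should be examined under plausible changes to the process that generated its training data. Thams et al. (2022) describe such changes by distributions $\mathbb P_\delta$, in which $\delta$ perturbs the natural parameters of selected causal mechanisms. They replace the shifted loss $\mathbb E_\delta[\ell]$ by its second-order expansion, and evaluate

$$
J_2(\ell)=\sup_{\|\delta\|\le\lambda}\ \mathbb E[\ell]+\delta^\top \mathrm{SG}^1+\tfrac12\delta^\top \mathrm{SG}^2\delta, \tag{1}
$$

where $\mathrm{SG}^1$ and $\mathrm{SG}^2$ are the gradient and Hessian of $\delta\mapsto\mathbb E_\delta[\ell]$ at zero. This is a trust region problem, which can be solved efficiently.

In this paper, we ask whether the approximation describes a **real shift**: is there a distribution, the same for all losses, under which it is exact? If so, (1) is a worst-case loss in its own right. If not, it can reward a model for making errors, as the following running example shows.

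**Example 1** (Fewer laboratory tests, adapted from Thams et al.). A hospital tests a random half of its patients. A model has average loss $L_1$ on tested patients and $L_0$ on the others. Adding $\delta$ to the log-odds of testing changes the testing rate to $1/(1+e^{-\delta})$, whose second-order expansion is $\frac12+\frac\delta4$. Hence

$$J_2=\tfrac12(L_0+L_1)+\tfrac\lambda4|L_0-L_1|.$$

For $\delta<-2$ the approximate testing rate is negative. Accordingly, if $\lambda>2$ and $L_1<L_0$, the score improves when the model gets worse on tested patients.

The first difficulty is the number of mechanisms. With $m$ binary mechanisms, the first-order approximation can assign negative probabilities at any radius above $2/\sqrt m$, so it is not clear that a fixed radius is ever safe. The second difficulty is the order of the expansion. For binary mechanisms the series converges when $\|\delta\|<\pi$, which suggests that high orders are safe up to that radius. This turns out to be false.

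Our contributions are as follows:

1. We show that the second-order approximation is realized by an explicit causal intervention up to radius 2, in every graph (Section 3).
2. We show that training against (1) passes from convex to NP-hard at exactly this radius (Section 4). Thams et al. (2022, Appendix C.3) suggest such training as a nonlinear form of anchor regression, and leave its convexity and tractability open.
3. We prove that every even order is realized on a ball whose radius does not depend on the model, and we find the sharp asymptotics of this radius for bounded and for Gaussian mechanisms (Section 5).

### 1.1 Related Work

**Learning under bounded interventions:** Anchor regression is worst-case optimal over bounded shifts in linear causal models (Rothenhäusler et al., 2021). Exact worst-case formulas are also known for other structural equations with additive shifts (Shen et al., 2023; Kennerberg and Wit, 2023). Nonlinear variants often insert a flexible predictor into the linear objective (Bühlmann, 2020; Londschien, 2026), and the guarantee then needs a separate argument. Thams et al. (2022) show that (1) is exact for linear predictors in linear-Gaussian models. We give it an exact worst-case interpretation for arbitrary predictors and nonlinear models, at the price of a bound on the radius.

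**Negative weights in robust objectives:** The link between monotonicity, convexity and nonnegative weights is standard in the theory of risk measures (Artzner et al., 1999; Ruszczyński and Shapiro, 2006). Duchi and Namkoong (2019) make variance regularization convex by imposing nonnegative weights, while Krueger et al. (2021) deliberately allow negative weights on environments. Gu et al. (2025) prove NP-hardness for finding invariant predictors from several environments. In our setting the weights are dictated by the expansion, and the problem is to determine their sign.

**Signs of truncated expansions:** Positivity of low-order Gram–Charlier densities was studied by Barton and Dennis (1952). Szegő (1924) located the zeros of the partial sums of $e^z$, and Boyer and Goh (2010) found related curves for the zeros of a fixed sequence of Appell polynomials. We borrow their comparison of saddle points with poles. Here it must hold uniformly over all models, with the poles placed adversarially.

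## 2 Defining coherent approximations

**Notation:** The training distribution $\mathbb P$ factorizes along a directed acyclic graph. The shifting mechanisms $\mathbb P(W_i\mid Z_i)$, for $i=1,\dots,m$, are numbered in causal order, and $Z_i$ denotes the parents of $W_i$. Each is a conditional exponential family with sufficient statistic $T_i$. Under $\mathbb P_\delta$, with $\delta=(\delta_1,\dots,\delta_m)$, its natural parameter is increased by $s_i=D_i(Z_i)\delta_i$ for a given matrix function $D_i$. All other mechanisms are arbitrary and stay fixed. Norms are Euclidean, and losses are square integrable. We write

$$
\xi_i=s_i^\top\big(T_i(W_i)-\mathbb E[T_i(W_i)\mid Z_i]\big),\qquad S=\sum_i\xi_i,\qquad I=\sum_i\operatorname{var}(\xi_i\mid Z_i).
$$

Multiplying the density ratios of the individual mechanisms gives

$$
\frac{d\mathbb P_{t\delta}}{d\mathbb P}=e^{tS}g(t),\qquad g(t)=\prod_{i=1}^m\frac1{\mathbb E[e^{t\xi_i}\mid Z_i]}. \tag{2}
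$$

Both $S$ and $g$ depend on $\delta$ and on the data point. We consider two kinds of model.

**Definition 1** (Bounded and Gaussian mechanisms). The mechanisms are *bounded* if, for every $\delta$ and given $Z_i$, each $\xi_i$ lies in an interval of length at most $\|\delta_i\|$. They are *Gaussian* if each $\xi_i$ is conditionally normal with variance at most $\|\delta_i\|^2$.

Binary variables are bounded under a uniform log-odds shift. They are also bounded under the *tabular* shift, which has one parameter for each configuration of the parents. Categorical variables are covered after rescaling $\delta$. Mean shifts of conditionally normal variables, measured in standard deviations, are Gaussian. In both cases (2) is analytic near $t=0$ as an $L^2$-valued function, so we may differentiate under expectations.

**Definition 2** (Taylor weights and coherence). Expand $e^{tS}g(t)=\sum_j a_jt^j$. The *Taylor weight* of order $k$ is $q_k=a_0+\dots+a_k$. Order $k$ is *coherent* on a bounded set $\Delta$ if $q_k\ge0$ almost surely for every $\delta\in\Delta$.

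The order-$k$ Taylor approximation of $\mathbb E_\delta[\ell]$ equals $\mathbb E[q_k\ell]$, and $\mathbb E[q_k]=1$. We write $J_k(\ell)=\sup_{\delta\in\Delta}\mathbb E[q_k\ell]$. Apart from its causal content, the next statement is the usual dual description of a monotone risk measure.

**Proposition 1.** *The following are equivalent.*

1. *Order $k$ is coherent on $\Delta$.*
2. *For each $\delta\in\Delta$ there is a distribution $\mathbb Q_\delta$ with $\mathbb E_{\mathbb Q_\delta}[\ell]=\mathbb E[q_k\ell]$ for all $\ell$, in which every unshifted variable keeps its conditional distribution given the earlier variables.*
3. *If $\ell\le\ell'$, then $J_k(\ell)\le J_k(\ell')$.*
4. *If $\ell_\beta$ is convex in $\beta$ at every data point, then $J_k(\ell_\beta)$ is convex in $\beta$.*

All proofs are in Appendix A.

**Definition 3** (Coherence radius). Let $\lambda_k(m)$ be the supremum of the $\lambda$ for which order $k$ is coherent on $\{\|\delta\|\le\lambda\}$ in every model with at most $m$ bounded mechanisms. Let $\lambda_k=\inf_m\lambda_k(m)$, and let $\gamma_k$ be the analogue of $\lambda_k$ for Gaussian mechanisms.

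## 3 Realizing the second-order approximation

The first-order weight $1+S$ is negative when many mechanisms take values that the shift makes less likely. The Hessian repairs this by completing a square.

**Theorem 1** (Second order). *The second-order weight is*

$$q_2=\tfrac12(1+S)^2+\tfrac12(1-I). \tag{3}$$

*We have $\lambda_2(m)=2$ for every $m$, and $\gamma_2=1$. In contrast, $\lambda_k=\gamma_k=0$ for every odd $k$.*

Identity (3) is algebraic, so $I\le1$ gives nonnegative weights for any exponential family.

For binary variables we can write down the intervention. Let $p_i=\mathbb P(W_i=1\mid Z_i)$, and let $S_{<i}$ and $I_{<i}$ be the sums defining $S$ and $I$, restricted to earlier mechanisms. Then

$$
\mathbb Q_\delta(W_i=1\mid\text{earlier variables})=p_i+p_i(1-p_i)\,\frac{2s_i(1+S_{<i})+(1-2p_i)s_i^2}{(1+S_{<i})^2+1-I_{<i}}. \tag{4}
$$

Thus $\mathbb Q_\delta$ intervenes on the same variables as $\mathbb P_\delta$, but lets each of them depend on two running totals as well as on its parents.

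**Example 1** (Continued). The hospital may also change how it diagnoses, prescribes and refers, with each binary decision depending arbitrarily on earlier ones. By Theorem 1, the radius remains 2 however many such decisions shift.

*Remark 1.* The main CelebA experiment of Thams et al. (2022) uses tabular shifts with $\lambda=2$, and one of its shifted attributes is a fair coin with no parents. That experiment therefore sits exactly at the threshold.

## 4 Training against the approximation

By Proposition 1, when $\lambda\le2$ and the mechanisms are bounded, a minimizer of (1) is exactly worst-case optimal over the interventions $\mathbb Q_\delta$. We now consider computing it.

Take binary mechanisms with tabular shifts. We are given $n$ data points with features $x_j$ and labels $y_j$, together with fitted probabilities $p_i$. Let $q_{2,j}(\delta)$ be the weight (3) of point $j$. For $u\in\mathbb R^n$, write

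$$\frac1n\sum_j q_{2,j}(\delta)\,u_j=\bar u+\delta^\top\mathrm{SG}^1(u)+\tfrac12\delta^\top\mathrm{SG}^2(u)\delta,$$

where all three coefficients are linear in $u$. The training objective is

$$\hat J(\beta)=\max_{\|\delta\|\le\lambda}\frac1n\sum_jq_{2,j}(\delta)\,(y_j-\beta^\top x_j)^2.$$

**Theorem 2** (A computational threshold).

*(a) If $0<\lambda\le2$, then $\hat J$ is convex, whether or not the fitted probabilities are correct. It is minimized by the semidefinite program*

$$
\min_{\beta,\,u,\,\tau,\,\mu\ge0}\tau\quad\text{s.t.}\quad u_j\ge(y_j-\beta^\top x_j)^2,\quad
\begin{pmatrix}\tau-\bar u-\mu\lambda^2&-\frac12\mathrm{SG}^1(u)^\top\\-\frac12\mathrm{SG}^1(u)&\mu\,\mathrm{Id}-\frac12\mathrm{SG}^2(u)\end{pmatrix}\succeq0. \tag{5}
$$

*For rational input, an $\varepsilon$-minimizer can be found in time polynomial in the input size and $\log(1/\varepsilon)$.*

*(b) For every fixed $\lambda>2$ there is $c>0$ such that approximating $\min_\beta\hat J(\beta)$ within $c/n$ is NP-hard. This holds with one binary mechanism, data in $[-1,1]$, and fitted probabilities equal to the empirical ones.*

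The true worst-case loss is convex in $\beta$ at every radius, so the non-convexity behind (b) comes entirely from the approximation. It also affects which predictor is selected.

**Proposition 2.** *For every $\lambda>2$ and all large $m$, there is a least-squares problem with one feature and $m$ binary mechanisms with the following property. The coefficient $\beta=0$ minimizes the loss at every data point, but every minimizer of (1) has at least $1+\sqrt m$ times its training loss.*

*Remark 2* (Beyond the threshold). For losses in $[0,B]$, one can instead train against the monotone hull $J^\flat(\ell)=\inf\{J_2(u):\ell\le u\le B\}$, a standard construction (Filipović and Kupper, 2007). On a sample, this is (5) with the constraints $u_j\le B$. Any uniform error bound is preserved. Indeed, suppose $J_2$ is within $\varepsilon$ of the true worst-case loss $R$ on all such losses. Since $R$ is monotone, $R-\varepsilon\le J^\flat\le J_2\le R+\varepsilon$.

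## 5 Approximations of higher order

### 5.1 Bounded mechanisms

Define $\omega>0$ and $h>0$ by

$$\omega e^{1+\omega}=1,\qquad h^2=\max_{x\le1}\big(e^{2x-2}-x^2\big).$$

Numerically, $\omega=0.27846\ldots$ and $h=0.40237\ldots$, with the maximum attained at $x_*=0.2031\ldots$. The Szegő curve $\{|ze^{1-z}|=1,\ |z|\le1\}$ has leftmost point $-\omega$ and half-height $h$. We set

$$\lambda_*=\frac{\pi\omega}{h}=2.174\ldots$$

**Theorem 3** (All even orders). *Suppose that the mechanisms are bounded, and let $k$ range over positive even integers.*

*(a) For every $k$, we have $\lambda_k\ge0.4$.*

*(b) For every $0<b<\lambda_*$ there is $c_b>0$ such that, in every model and for every $k$, order $k$ is coherent on*

$$\Big\{\delta:\ \|\delta\|\le c_b\sqrt k,\ \ \max_i\|\delta_i\|\le b\Big\}.$$

*(c) As $k\to\infty$, we have $\lambda_k\to\lambda_*$. More precisely, $\lambda_k(m)\to\lambda_*$ if $m/k^2\to\infty$, while $\lambda_k(m)\to\pi$ if $m/k^2\to0$.*

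Raising the order thus permits an arbitrarily large total shift, provided that the shift in each mechanism stays bounded away from $\lambda_*$. On a Euclidean ball, the limiting improvement over second order is less than nine percent.

To build intuition, recall that the truncated exponential $\sum_{j\le k}S^j/j!$ is smallest near $S=-\omega k$. Many tiny shifts can produce this value of $S$ while using almost none of the norm of $\delta$. A single large shift then contributes an oscillating term, which comes from the complex poles of the sigmoid. This term dominates once a rescaled pole enters the Szegő curve.

### 5.2 Gaussian mechanisms

For Gaussian mechanisms $g(t)=e^{-It^2/2}$ has no poles, and the radius grows without bound. Let $c_*=0.1599\ldots$ be the positive solution of

$$\log c+\tfrac32+2c+\tfrac12c^2=0.$$

**Theorem 4.** *For every even $k$ we have $\gamma_k\ge c_*\sqrt k$, and $\gamma_k/\sqrt k\to c_*$ along even $k$.*

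Many small binary shifts imitate one Gaussian shift, which gives two further consequences.

**Corollary 1.** *The growth rate $\sqrt k$ in Theorem 3(b) cannot be improved. Moreover $\lambda_4<2$, so fourth order has a smaller coherence radius than second order.*

## 6 Conclusion

For bounded mechanisms and shifts of norm at most 2, the quadratic approximation to the shifted loss is the exact loss under a causal intervention. In this range it can serve as a convex training objective. At any larger radius, training can be intractable and can select a predictor that is nowhere better than an available alternative. As the order grows through even values, the threshold for coherence tends to $2.174\ldots$.

Our results have limitations. They concern shift functions that are linear in $\delta$. The radii are worst-case over models, and a particular model may allow more. We do not determine $\lambda_k$ for individual even $k\ge4$, and the negative weights that we exhibit at high order occur at rare data points. Finally, coherence does not imply accuracy: $\mathbb Q_\delta$ agrees with $\mathbb P_\delta$ only to the order of the expansion, and it may be a less plausible shift.

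## References

- P. Artzner, F. Delbaen, J.-M. Eber and D. Heath (1999). Coherent measures of risk. *Mathematical Finance* 9.
- D. E. Barton and K. E. Dennis (1952). The conditions under which Gram–Charlier and Edgeworth curves are positive definite and unimodal. *Biometrika* 39.
- R. Boyer and W. Goh (2010). Appell polynomials and their zero attractors. *Contemporary Mathematics* 517.
- P. Bühlmann (2020). Invariance, causality and robustness. *Statistical Science* 35.
- J. Duchi and H. Namkoong (2019). Variance-based regularization with convex objectives. *JMLR* 20.
- D. Filipović and M. Kupper (2007). Monotone and cash-invariant convex functions and hulls. *Insurance: Mathematics and Economics* 41.
- M. Grötschel, L. Lovász and A. Schrijver (1988). *Geometric Algorithms and Combinatorial Optimization*. Springer.
- Y. Gu, C. Fang, Y. Xu, Z. Guo and J. Fan (2025). Fundamental computational limits in pursuing invariant causal prediction and invariance-guided regularization. arXiv preprint.
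- P. Kennerberg and E. C. Wit (2023). Worst-risk minimization in generalized structural equation models. arXiv:2306.03588.
- D. Krueger et al. (2021). Out-of-distribution generalization via risk extrapolation (REx). *ICML*.
- M. Londschien (2026). CVaR anchor regression protects against rare shifts. arXiv:2609.27034.
- I. Pólik and T. Terlaky (2007). A survey of the S-lemma. *SIAM Review* 49.
- D. Rothenhäusler, N. Meinshausen, P. Bühlmann and J. Peters (2021). Anchor regression: heterogeneous data meet causality. *JRSS B* 83.
- A. Ruszczyński and A. Shapiro (2006). Optimization of convex risk functions. *Mathematics of Operations Research* 31.
- T. J. Schaefer (1978). The complexity of satisfiability problems. *STOC*.
- X. Shen, P. Bühlmann and A. Taeb (2023). Causality-oriented robustness: exploiting general additive interventions. arXiv preprint.
- G. Szegő (1924). Über eine Eigenschaft der Exponentialreihe. *Sitzungsberichte der Berliner Mathematischen Gesellschaft* 23.
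- N. Thams, M. Oberst and D. Sontag (2022). Evaluating robustness to dataset shift via parametric robustness sets. *NeurIPS*. arXiv:2205.15947.
- Y. Ye (1992). A new complexity result on minimization of a quadratic function with a sphere constraint. In *Recent Advances in Global Optimization*. Princeton University Press.

## Appendix

Sections A.1–A.4 prove the results of Sections 2–4. Section A.5 collects the analytic lemmas used in Sections A.6–A.8.

## A Proofs

When $g$ is fixed, we regard $a_j=a_j(S)$ and $q_k=q_k(S)$ as polynomials in a real variable $S$. A *fair coin* is a binary mechanism with no parents and success probability $\frac12$.

### A.1 Proof of Proposition 1

List all variables in causal order. Integrating out the later variables shows that the conditional expectation of (2), given the first $j$ variables, is the same expression formed from the mechanisms among them. Comparing coefficients in $t$, the conditional expectation $q^{(j)}$ of $q_k$ is the Taylor weight formed from those mechanisms.

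If $q_k\ge0$, then $\mathbb Q_\delta=q_k\mathbb P$ is a probability distribution. Its conditional distribution for the $j$th variable is that of $\mathbb P$ multiplied by $q^{(j)}/q^{(j-1)}$, where the denominator is positive $\mathbb Q_\delta$-almost surely. This ratio is one at every unshifted variable, so statement 1 implies statement 2. Under statement 2, $J_k$ is a supremum of expectations, which gives statements 3 and 4.

Conversely, suppose that $A=\{q_k<0\}$ has positive probability for some $\delta\in\Delta$. Then $\theta=J_k(-\mathbf 1_A)>0$. Since $\mathbb E[q_k]=1$, we have $J_k(1-u\mathbf 1_A)=1+\theta u$ for $u\ge0$, which violates statement 3. With $Y=\mathbf 1_{A^c}$ and $X=\mathbf 1_A$, it also gives

$$J_k\big((Y-\beta X)^2\big)=1+\theta(1-\beta^2)\qquad\text{for }|\beta|\le1,$$

which violates statement 4. ∎

### A.2 Proof of Theorem 1

**Lemma 1** (Binary imitation of a Gaussian). *Let $I>0$, and suppose that $q_k(S)<0$ for some real $S$ when $g(t)=e^{-It^2/2}$. Then for all large $m$, order $k$ is not coherent for $m$ fair coins with shifts $\delta_i=2\sqrt{I/m}$.*

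*Proof.* For these coins $g(t)=\cosh(t\sqrt{I/m})^{-m}$, whose Taylor coefficients converge to those of $e^{-It^2/2}$. The attainable values of $S$ form a grid of mesh $2\sqrt{I/m}$ in $[-\sqrt{Im},\sqrt{Im}]$. The claim follows by continuity. ∎

Since $g(t)=1-It^2/2+O(t^3)$, we have $q_2=1+S+(S^2-I)/2$, which is (3).

A variable in an interval of length $b$ has variance at most $b^2/4$. Hence $I\le\|\delta\|^2/4$ for bounded mechanisms, and $\lambda_2(m)\ge2$. For one fair coin, $q_2=1\pm\delta/2$, so equality holds.

For Gaussian mechanisms $I\le\|\delta\|^2$, so $\gamma_2\ge1$. For one standard normal variable with $|\delta|>1$, the weight is negative near $S=-1$, so equality holds.

For odd $k$, the polynomial $q_k(S)$ has leading term $S^k/k!$ and takes negative values. This gives $\gamma_k=0$, and Lemma 1 gives $\lambda_k=0$.

Finally, we verify (4). For binary $W_i$,

$$(W_i-p_i)^2-p_i(1-p_i)=(1-2p_i)(W_i-p_i).$$

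Mechanism $i$ therefore changes the running weight by $(W_i-p_i)\big[s_i(1+S_{<i})+\frac12(1-2p_i)s_i^2\big]$. Substituting this into the ratio in Section A.1 gives (4). ∎

### A.3 Proof of Theorem 2

**Part (a).** The bound $p_i(1-p_i)\le\frac14$ holds for any fitted probabilities, so all weights are nonnegative by (3). Thus $\hat J$ is convex, and $\max_\delta\frac1n\sum_jq_{2,j}(\delta)u_j$ is nondecreasing in each $u_j$. Relaxing $u_j=(y_j-\beta^\top x_j)^2$ to an inequality therefore does not change the optimum.

The S-lemma states that a quadratic $f$ is nonnegative on $\{\|\delta\|\le\lambda\}$ if and only if $f(\delta)-\mu(\lambda^2-\|\delta\|^2)$ is nonnegative everywhere for some $\mu\ge0$ (Pólik and Terlaky, 2007). This gives the matrix constraint in (5).

Taking $\delta=0$ shows that $\hat J$ is at least the mean squared error. Hence there is a minimizer in the span of the $x_j$ with mean squared error at most $\hat J(0)$, and its norm is at most exponential in a polynomial of the input size. Each value of $\hat J$ is a trust region problem, solvable in time polynomial in the input size and the number of bits of accuracy (Ye, 1992). The ellipsoid method minimizes a convex function with such an oracle over a ball in polynomial time (Grötschel et al., 1988, Section 4.3).

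**Part (b).** We reduce from positive one-in-three satisfiability, which is NP-complete (Schaefer, 1978). Given three-element subsets $C\subseteq\{1,\dots,d\}$, the problem asks for $\beta\in\{\pm1\}^d$ with $\sum_{i\in C}\beta_i=-1$ for every $C$.

Fix a rational $\epsilon\in(0,1)$ with $1+\epsilon^2<\lambda/2$. Let $W$ have one parent $Z\in\{0,1,\dots,d,\star\}$. The data consist of the following pairs of points $(x,y)$.

| Value of $Z$ | Point with $W=1$ | Point with $W=0$ | Included for |
|---|---|---|---|
| $0$ | $(e_i,0)$ | $(0,1)$ | each $i\le d$ |
| $i$ | $(\epsilon e_i,0)$ | $(0,\epsilon)$ | each $i\le d$ |
| $\star$ | $(\mathbf 1_C,-1)$ | $(\mathbf 1_C,-1)$ | each $C$ |

The empirical probability of $W=1$ is $\frac12$ in every stratum, so $q_2=1+\delta_Z(W-\frac12)$. Put

$$r_i=1-\beta_i^2,\qquad \rho=\sum_ir_i,\qquad U=\sum_C\Big(1+\sum_{i\in C}\beta_i\Big)^2.$$

Maximizing a linear function over the ball gives

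$$
n\hat J(\beta)-2d(1+\epsilon^2)=\frac\lambda2\sqrt{\rho^2+\epsilon^4\|r\|^2}-(1+\epsilon^2)\rho+2U\ \ge\ c_0\|r\|+2U,
$$

where $c_0=(\lambda/2-1-\epsilon^2)\epsilon^2>0$. A satisfying assignment makes the left side zero.

Suppose that there is no satisfying assignment. If some $|r_i|>\frac13$, the left side is at least $c_0/3$. Otherwise, each $\beta_i$ is within $\frac13$ of its sign. These signs miss the required sum on some $C$ by at least 2, so $U\ge1$. The two cases of the decision problem are therefore separated by $\min(c_0/3,2)/n$. ∎

### A.4 Proof of Proposition 2

Take $m$ fair coins, and put $R=\sum_i(2W_i-1)/\sqrt m$. Write $u=\delta/2$, $s=\sum_iu_i/\sqrt m$ and $\nu=\lambda/2>1$. Given $R=r$, each sign $2W_i-1$ has mean $r/\sqrt m$, and the product of two distinct signs has mean $(r^2-1)/(m-1)$. Hence

$$\mathbb E[q_2\mid R=r]=1+rs+(r^2-1)\frac{ms^2-\|u\|^2}{2(m-1)}.$$

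Let $r$ be an attainable value nearest to $-1/\nu$, and define

$$Y=\frac{\mathbf 1\{R=\sqrt m\}}{\mathbb P(R=\sqrt m)^{1/2}},\qquad X=\frac{\mathbf 1\{R=r\}}{\mathbb P(R=r)^{1/2}}.$$

The loss is $\ell_\beta=Y^2+\beta^2X^2$, with training mean $1+\beta^2$. Moreover,

$$\mathbb E[q_2\ell_\beta]=1+\beta^2+(\sqrt m+\beta^2r)s+\big(m-1+\beta^2(r^2-1)\big)\frac{ms^2-\|u\|^2}{2(m-1)}.$$

For large $m$ we have $-1<r<0$, so both coefficients in parentheses are positive when $\beta^2\le\sqrt m$. On $\{\|u\|\le\nu\}$, both $s$ and $ms^2-\|u\|^2$ are maximized at $u_i=\nu/\sqrt m$. Thus $J_2(\ell_\beta)$ is affine in $\beta^2\in[0,\sqrt m]$, with slope

$$\tfrac12(1+r\nu)^2+\tfrac12(1-\nu^2).$$

This is negative for large $m$, because $r\to-1/\nu$. Minimizers exist since $J_2(\ell_\beta)\ge1+\beta^2$, and each must have $\beta^2\ge\sqrt m$. ∎

### A.5 Analytic lemmas

We identify $\mathbb R^2$ with $\mathbb C$. The first lemma is the source of uniformity over models.

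**Lemma 2.** *Let $K=[-L,L]\times[-H,H]$ with $H<\pi/b$. For bounded mechanisms with $\max_i\|\delta_i\|\le b$, the function $g$ has an analytic logarithm near $K$ which is real on the real axis. It satisfies $|\log g|\le C\|\delta\|^2$ on $K$, where $C$ depends only on $b$ and $K$.*

*Proof.* Conditionally on $Z_i$, write $\xi_i=\|\delta_i\|(U-\mathbb EU)$ with $|U|\le\frac12$. For $\zeta\in bK$,

$$e^{-bL/2}\cos(bH/2)\le\operatorname{Re}\mathbb E e^{\zeta U}\le|\mathbb Ee^{\zeta U}|\le e^{bL/2},$$

and the left side is positive. Thus $f(\zeta)=\log\mathbb Ee^{\zeta U}-\zeta\,\mathbb EU$ is analytic near $bK$, and is bounded on $bK$ uniformly in $U$. It has a double zero at the origin, so the maximum principle gives $|f(\zeta)|\le C'|\zeta|^2$. Mechanism $i$ contributes $-f(\|\delta_i\|t)$ to $\log g(t)$, and we sum over $i$. ∎

Part (i) of the next lemma adapts the classical proof that even partial sums of $e^S$ are positive.

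**Lemma 3.** *Let $g$ be analytic near zero, with real coefficients and $g(0)=1$.*

*(i) Let $k$ be even. If for every real $S$ at least one of $a_k(S)$ and $q_k(S)$ is positive, then $q_k>0$ on $\mathbb R$.*

*(ii) If $g$ is analytic on and inside a simple counterclockwise contour $\mathcal C$ enclosing $0$ and $1$, then*

$$q_k(S)=e^Sg(1)-\frac1{2\pi i}\oint_{\mathcal C}\frac{e^{St}g(t)}{t^{k+1}(t-1)}\,dt. \tag{6}$$

*If $g$ has non-real poles inside $\mathcal C$, the residues of the integrand at those poles are added to the right side.*

*Proof.* Differentiating $e^{tS}g(t)$ in $S$ gives $a_j'=a_{j-1}$, so $q_k'=q_k-a_k$. The polynomial $q_k$ has leading term $S^k/k!$, so it attains a minimum. At that point $q_k=a_k$, which proves (i). For (ii), the residues at $0$ and $1$ are $-q_k(S)$ and $e^Sg(1)$. ∎

For $H>h$, let $\Gamma_H$ be the boundary of $[-1,1]\times[-H,H]$. Then

$$|e^z/z|\le e\quad\text{on }\Gamma_H,\text{ with equality only at }z=1. \tag{7}$$

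On the vertical sides this is immediate. On the horizontal sides it is the inequality $e^{2x-2}<x^2+H^2$, which follows from the definition of $h$. By symmetry, we also have $|e^{-z}/z|\le e$ on $\Gamma_H$.

**Lemma 4.** *Let $h<H<H'$. There are $\epsilon>0$ and $k_0$ with the following property. Suppose that $\psi$ is analytic near $[-2,2]\times[-H',H']$, real on the real axis, and bounded by $\epsilon$ on this rectangle. Then the coefficient of $z^k$ in $e^{k(z+\psi(z))}$ is positive for every $k\ge k_0$.*

*Proof.* By Cauchy's estimates, the first three derivatives of $\psi$ are $O(\epsilon)$ on $[-\frac32,\frac32]\times[-H,H]$. For small $\epsilon$, the function $\Phi(z)=z-\log z+\psi(z)$ therefore has a real critical point $x_0=1+O(\epsilon)$, with $\Phi''(x_0)=1+O(\epsilon)$.

We compute the coefficient by Cauchy's formula on the boundary of $[-1,x_0]\times[-H,H]$. By (7), for small $\epsilon$ the left and horizontal sides contribute $O(e^{k\Phi(x_0)-ck})$ for some $c>0$. The right side contributes

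$$\frac1{2\pi}\int_{-H}^H\frac{e^{k\Phi(x_0+iy)}}{x_0+iy}\,dy.$$

Since $\psi'(x_0)$ is real,

$$\operatorname{Re}\Phi(x_0+iy)-\Phi(x_0)=-\tfrac12\log(1+y^2/x_0^2)+O(\epsilon y^2)\le-c'y^2$$

for some $c'>0$. Thus the range $|y|>k^{-2/5}$ is negligible. On the remaining range,

$$\Phi(x_0+iy)=\Phi(x_0)-\tfrac12\Phi''(x_0)y^2+O(|y|^3).$$

The coefficient therefore equals

$$\frac{e^{k\Phi(x_0)}}{x_0\sqrt{2\pi k\Phi''(x_0)}}\,(1+o(1)),$$

uniformly in $\psi$. It is real, and hence positive for large $k$. ∎

### A.6 Proof of Theorem 3

**Part (a).** Let $\|\delta\|\le0.4$ and $\rho=3.6$, and write $g(t)=\sum_jg_jt^j$, so that $g_0=1$ and $g_1=0$. For $j\ge2$ we have $|\mathbb E[\xi_i^j\mid Z_i]|\le\|\delta_i\|^j/4$. The coefficients of the $i$th factor of $g$ are therefore bounded in absolute value by those of $\exp\Lambda(\|\delta_i\|t)$, where

$$\Lambda(x)=-\log\big(1-\tfrac14(e^x-1-x)\big).$$

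The series of $\Lambda$ has nonnegative coefficients and starts at $x^2$. Hence $\sum_i\Lambda(\rho\|\delta_i\|)\le\Lambda(1.44)<\log2$, which gives

$$\sum_{j\ge2}|g_j|\rho^j<1. \tag{8}$$

If $|S|\ge k/\rho$, then (8) implies

$$a_k(S)=\frac{S^k}{k!}\sum_{j=0}^kg_j\frac{k!}{(k-j)!\,S^j}>0.$$

If $|S|\le k/\rho$, then (8) implies

$$|e^Sg(1)-q_k(S)|\le\rho^{-k-1}\sum_j|a_j|\rho^j\le\frac2\rho\Big(\frac e\rho\Big)^k,\qquad e^Sg(1)\ge(1-\rho^{-2})e^{-k/\rho}.$$

Since $e^{1+1/\rho}<\rho$ and $2/\rho<1-\rho^{-2}$, we get $q_k(S)>0$. Lemma 3(i) completes the proof.

**Part (b).** Since $h/\omega<\pi/b$, we can choose $0<\alpha<\omega$ and $h<H<H'$ with $H'/\alpha<\pi/b$. Lemma 2 gives

$$|\log g|\le Cc_b^2k\quad\text{on }\alpha^{-1}\big([-2,2]\times[-H',H']\big).$$

Suppose first that $|S|\ge\alpha k$, and put $\psi(z)=k^{-1}\log g(kz/S)$. Substituting $t=kz/S$ shows that $a_k(S)$ is $(S/k)^k$ times the coefficient of $z^k$ in $e^{k(z+\psi(z))}$. By Lemma 4, it is positive when $c_b$ is small and $k$ is large and even.

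Suppose next that $|S|\le\alpha k$. We apply (6) on the contour $t=z/\alpha$ with $z\in\Gamma_H$. The logarithm of $e^{-S}|e^{St}t^{-k}|$ is affine in $S$, so it is largest at $S=\pm\alpha k$. By (7) and its reflection,

$$e^{-S}|e^{St}t^{-k}|\le(\alpha e^{1+\alpha})^k.$$

It follows that

$$\left|\frac{q_k(S)}{e^Sg(1)}-1\right|\le C'e^{2Cc_b^2k}(\alpha e^{1+\alpha})^k.$$

Since $\alpha e^{1+\alpha}<1$, the right side is below one when $c_b$ is small and $k$ is large.

Lemma 3(i) now proves the claim for all even $k\ge k_1$, where $k_1$ depends only on $b$. We decrease $c_b$ until $c_b\sqrt{k_1}\le0.4$, and part (a) covers the remaining orders.

**Part (c), many mechanisms.** Part (b) gives $\lambda_k\ge\min(b,c_b\sqrt k)$ for every $b<\lambda_*$. Thus $\liminf\lambda_k\ge\lambda_*$.

For the reverse inequality, fix $\lambda>\lambda_*$ and suppose that $m/k^2\to\infty$. Choose $b$ with $\lambda_*<b<\min(\lambda,\pi)$, and $\epsilon\in(0,1]$ with $b^2+\epsilon^2\le\lambda^2$. We use independent binary mechanisms. The first has log-odds $\eta=bx_*/\omega$, success probability $p$, and shift $b$. The others are fair coins with shifts $\epsilon/\sqrt{m-1}$. Then

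$$g(t)=\frac{e^{pbt}}{1-p+pe^{bt}}\;\tilde g(t),$$

where $\tilde g$ is the factor of the fair coins. Let $\mathcal C=\omega^{-1}\Gamma_{1/2}$. Since $1/(2\omega)<\pi$, Lemma 2 shows that $\tilde g$ is analytic on and inside $\mathcal C$, with modulus bounded above and away from zero uniformly in $m$.

The first factor has simple poles at $(-\eta+i\pi j)/b$ for odd integers $j$. Put $t_0=(-\eta+i\pi)/b$ and

$$z_0=-\omega t_0=x_*-i\pi\omega/b.$$

We have $\pi\omega/b<h<\frac12<3\pi\omega/b$. Thus $t_0$ and $\bar t_0$ are the only poles of $g$ inside $\mathcal C$, and none lies on it. Moreover, $|z_0|^2<x_*^2+h^2=e^{2x_*-2}$, so

$$\kappa=|e^{z_0-1}/z_0|>1.$$

Take $S=-\omega k+u$ with $|u|\le b+1$. By (7) and the identity $\omega e=e^{-\omega}$, the integral in (6) is $O(e^{-\omega k})$. The same bound holds for $e^Sg(1)$. Lemma 3(ii) gives

$$
q_k(S)=2\operatorname{Re}\left[\frac{e^{St_0}\operatorname{Res}_{t_0}g}{t_0^{k+1}(t_0-1)}\right]+O(e^{-\omega k}).
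$$

The term in brackets has modulus at least a constant times $\kappa^ke^{-\omega k}$. Its argument is $\pi u/b$ plus a quantity that does not depend on $u$. It is therefore a negative real number for some $u\in[-b,b]$.

The attainable values of $S$ contain a grid of mesh $\epsilon/\sqrt{m-1}$, which spans an interval of length $\epsilon\sqrt{m-1}$ centered within $b$ of zero. Since $m/k^2\to\infty$, an attainable value lies within $o(1)$ of $-\omega k+u$. At that value $q_k<0$ for all large $k$, because $\kappa>1$.

This proves $\lambda_k(m)\to\lambda_*$. Since $\lambda_k\le\lambda_k(k^3)$, it also proves $\lambda_k\to\lambda_*$.

**Part (c), few mechanisms.** Suppose that $m/k^2\to0$ and $\|\delta\|\le\lambda<\pi$. Then $|S|\le\lambda\sqrt m=o(k)$. Apply (6) on a circle $|t|=\rho$ with $1<\rho<\pi/\lambda$. By Lemma 2, the integral is $O(\rho^{-k}e^{o(k)})$, while $e^Sg(1)\ge e^{-o(k)}$. Hence $q_k>0$ for large $k$, uniformly over models.

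For $\pi<\lambda<3\pi$, take one fair coin with shift $\lambda$. Its density ratio is $1\pm\tanh(\lambda t/2)$. The function $\tanh(x/2)-4x/(x^2+\pi^2)$ is analytic in $|x|<3\pi$, so

$$q_k=1\pm\Big(\frac{4\lambda}{\pi^2}\sum_{0\le j<k/2}(-\lambda^2/\pi^2)^j+O(1)\Big).$$

The sum tends to infinity in absolute value, so one of the two weights is negative for all large $k$. Thus $\lambda_k(m)\to\pi$. ∎

### A.7 Proof of Theorem 4

If $I=0$, then $S=0$ almost surely and $q_k=1$. Otherwise, write $I=c^2k$ and $S=2ckx$, and consider $0<c<1$. Substituting $t=z/c$ in (6) gives

$$
q_k(S)=e^{k(2cx-c^2/2)}-\mathcal R,\qquad
\mathcal R=\frac1{2\pi i}\oint_{|z|=1}e^{k(2xz-z^2/2)}\Big(\frac cz\Big)^{k+1}\frac{dz}{z-c}.
$$

For $z=e^{i\phi}$, we have

$$\operatorname{Re}(2xz-z^2/2)=\tfrac12+x^2-(\cos\phi-x)^2. \tag{9}$$

Put $E(c,x)=\log c+\frac12+x^2-2cx+\frac12c^2$. Then $E(c,-1)$ is increasing in $c$ and vanishes at $c_*$.

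**Lower bound.** Let $c\le c_*$. If $|x|\le1$, then $E(c,x)\le E(c,-1)\le0$, and (9) gives

$$\frac{|\mathcal R|}{e^{k(2cx-c^2/2)}}\le\frac c{1-c}\,e^{kE(c,x)}<1.$$

Thus $q_k(S)>0$.

If $|x|\ge1$, we use $a_k(S)=I^{k/2}\mathrm{He}_k(2\sqrt k\,x)/k!$, where $\mathrm{He}_k$ is the monic Hermite polynomial for the standard normal distribution. Its zeros are the eigenvalues of the symmetric tridiagonal matrix with zero diagonal and off-diagonal entries $\sqrt1,\dots,\sqrt{k-1}$. They therefore lie in $(-2\sqrt k,2\sqrt k)$, and $a_k(S)>0$ for even $k$. Lemma 3(i) gives $\gamma_k\ge c_*\sqrt k$.

**Upper bound.** Fix $c\in(c_*,1)$, and choose $\theta\in(0,\pi)$ so that $x_0=\cos\theta$ satisfies $E(c,x_0)>0$. Let $x=x_0+v/k$ with $0\le v\le\pi/\sin\theta$.

By (9), the real part of $2x_0z-z^2/2-\log z$ on the unit circle is maximal exactly at $e^{\pm i\theta}$. Both maxima are nondegenerate. Both are also complex critical points, because they solve $z^2-2x_0z+1=0$. Laplace's method at these two conjugate points gives

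$$\mathcal R=k^{-1/2}c^ke^{k(1/2+x_0^2)}\Big(\operatorname{Re}\big[A_ke^{2ve^{i\theta}}\big]+o(1)\Big),$$

uniformly in $v$. Here $A_k$ does not depend on $v$, and $|A_k|$ is a positive constant.

Choose $v$ so that the term in square brackets is positive and real. Then $\mathcal R/e^{k(2cx-c^2/2)}$ is at least a constant times $k^{-1/2}e^{kE(c,x_0)}$, which tends to infinity. For large $k$, the weight $q_k$ is therefore negative on an open interval of $S$. This interval has positive probability for one standard normal variable shifted by $c\sqrt k$. Hence $\limsup\gamma_k/\sqrt k\le c_*$. ∎

### A.8 Proof of Corollary 1

Fix $c\in(c_*,1)$. For all large even $k$, Section A.7 and Lemma 1 give binary models with a negative weight, with $\|\delta\|=2c\sqrt k$ and with $\max_i|\delta_i|$ arbitrarily small. This proves the first claim.

For the second, take $g(t)=e^{-It^2/2}$ with $I=1$. Then

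$$q_4(-2)=1-2+\tfrac32-\tfrac13-\tfrac5{24}=-\tfrac1{24}.$$

By continuity, $q_4(-2)<0$ also holds for some $I<1$. Lemma 1 gives $\lambda_4\le2\sqrt I<2$. ∎
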